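# Sharp Coarse Mesh Size for the Local Multilevel Preconditioned Jacobi–Davidson Method with Discontinuous Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local multilevel preconditioned Jacobi–Davidson (PJD) method of Guo, Liang and Xu is analyzed for a sufficiently small coarse mesh size $h_0$. We determine how small $h_0$ must be in the worst case. We consider the first Dirichlet eigenpair on the unit square, with coefficients $1\le\rho\le\mu$ that are constant on the cells of a square grid of width $H$. If $h_0\le H\mu^{-C\mu}$ and the initial Rayleigh quotient is at most the coarse eigenvalue, every iteration contracts the eigenvalue error by the factor $1-c/\mu$. For $H=1/\mu$ and a geometric sequence of large $\mu$, this condition is sharp up to the constant in the exponent. For every dyadic $h_0\in[\mu^{-c\mu},H]$, we construct a coefficient and a bisection hierarchy on which the first iteration removes at most the fraction $\mu^{-c\sqrt\mu}$ of the error, although it starts from the exact eigenpair of the previous level. In the same class, the smallest spectral gap is $\mu^{-\Theta(\sqrt\mu)}$. Moreover, the adaptive loop with exact solves and maximum marking, started at mesh size $H$, needs $\mu^{\Theta(\sqrt\mu)}$ elements in the worst case to find the first eigenvalue up to a constant factor. On our example, uniform refinement needs only $e^{O(\sqrt\mu)}$.

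**Keywords:** elliptic eigenvalue problems, discontinuous coefficients, Jacobi–Davidson method, adaptive finite elements, lower bounds

## 1 Introduction

Jumps in a diffusion coefficient produce singular eigenfunctions, which are usually computed by adaptive finite element methods (AFEM) of the form
$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$
The classical optimality results for this loop assume a fine initial mesh [2, 3]. Garau, Morin and Zuppa [4] prove convergence from any initial mesh under a non-degeneracy condition, but do not bound the length of the preasymptotic phase. This paper measures both the required fineness and the preasymptotic phase in terms of the contrast $\mu$ of the coefficient.

A fine coarse mesh is also assumed in the SOLVE step, for instance in the two-level PJD methods of [5, 6]. Guo, Liang and Xu [1] combine the Jacobi–Davidson iteration with local multilevel smoothing [7, 8, 9]. For sufficiently small $h_0$, their convergence factor has the form $1-c/\min\{|\log h_{\min}|^2,\mu\}$, and they observe stable iteration counts up to $\mu=10^8$. They do not quantify how $h_0$ depends on the coefficient. This dependence matters, since every iteration solves a coarse problem with about $h_0^{-2}$ unknowns.

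The closest lower bounds that we know concern source problems. Oswald [10] determines the worst-case behavior of the BPX preconditioner under coefficient jumps. Li [11] shows that locally computable error estimators lose a factor $\mu^{1/4}$ at a checkerboard cross point. For source problems, norm equivalence limits such losses to a power of $\mu$. We show that the losses for the first eigenpair are superpolynomial. On the unit square, for coefficients resolved by a grid of width $1/\mu$, we prove three worst-case results with matching upper and lower bounds.

* The one-step convergence estimate for the PJD method, on all bisection hierarchies, requires $\log(1/h_0)$ to be of order $\mu\log\mu$ (Theorem 1).
* The smallest gap $\lambda_2-\lambda_1$ is $\mu^{-\Theta(\sqrt\mu)}$ (Theorem 2).
* With exact solves and maximum marking, the AFEM started on that grid needs $\mu^{\Theta(\sqrt\mu)}$ elements to find $\lambda_1$ up to a constant factor (Theorem 3).

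The exponent $\mu\log\mu$ is a product of two effects. A laminate of about $\sqrt\mu\log\mu$ layers couples two regions only with strength $\mu^{-c\sqrt\mu}$. A checkerboard in one of the regions keeps its discretization error as large as $h_0^{C/\sqrt\mu}$. As long as the second quantity dominates, a single refinement can move the discrete eigenfunction from one region to the other while the residual stays negligible.

Several ingredients are classical. The sensitivity of double wells is familiar from semiclassical analysis [18]. The cross-point exponent and the energy decay argument are due to Piccinini and Spagnolo [13] and Kellogg [14], and the effective conductivity $\sqrt\mu$ of a checkerboard is well known [15]. A logarithmic cutoff like ours appears in [11]. We also use the Harnack constant of Bombieri and Giusti [12], hole filling [16] and dual singular functions [17].

Sections 2 and 3 describe the problem and the method. Section 4 contains the general estimates and the construction. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6.

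## 2 Model problem

Let $\Omega=(0,1)^2$ and $\mu\ge2$, and let $H\le1/2$ be a power of two. The squares of the grid of width $H$ are called *cells*, and their corners are called *vertices*. Let $\mathcal R(\mu,H)$ be the set of coefficients $1\le\rho\le\mu$ that are constant on each cell. We seek $(\lambda,u)\in\mathbb R\times H_0^1(\Omega)$ such that
$$a(u,v):=\int_\Omega\rho\nabla u\cdot\nabla v=\lambda\int_\Omega uv=:\lambda\, b(u,v)\qquad\forall\,v\in H_0^1(\Omega).$$
The eigenvalues are $\lambda_1<\lambda_2\le\cdots$. The eigenfunctions $u_i$ are normalized in $L^2$, and $u_1>0$. We write
$$\|v\|_A^2=a(v,v),\qquad \|v\|_0^2=b(v,v),\qquad a_\sigma=a-\sigma b.$$
A second subscript restricts a norm to a subdomain. Note that $\|v\|_0\le\|v\|_A$.

Cut $\Omega$ along a diagonal, and take this diagonal as the refinement edge. By a *mesh* we mean a conforming refinement of these two triangles by newest vertex bisection. All its triangles are right isosceles. For dyadic $h$, let $\mathcal T^h$ be the uniform mesh with legs of length $h$. The problem is always discretized on refinements of $\mathcal T^H$.

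A *hierarchy* is a nested sequence of meshes $\mathcal T_0=\mathcal T^{h_0},\mathcal T_1,\dots,\mathcal T_L$, with $h_0\le H$, in which every new node of $\mathcal T_l$ is the midpoint of an edge of $\mathcal T_{l-1}$. Bisecting marked edges or triangles and restoring conformity minimally produces a hierarchy. We use two properties of this procedure [19, 20].

**(B1)** Every triangle altered in a step lies within distance $Ch_0$ of an edge or triangle marked in that step.

**(B2)** After $M$ marks in total, the mesh has at most $C(h_0^{-2}+M)$ triangles.

Let $V_l\subset H_0^1(\Omega)$ be the linear finite element space on $\mathcal T_l$, with normalized eigenpairs $(\lambda_{i,l},u_{i,l})$ and nodal interpolation operator $I_l$. There are no obtuse angles, so the stiffness matrix is weakly diagonally dominant and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $\lambda_{1,l}$ is simple and we may take $u_{1,l}>0$ in $\Omega$. Fixed test functions give $\lambda_{1,l}\le C\mu$ and $\lambda_2\le C\mu$.

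## 3 The adaptive multilevel PJD method

For $l\ge1$, let $\phi_{l,i}$ run through the nodal basis functions of $V_l$ that are not nodal basis functions of $V_{l-1}$. Set $V_{l,i}=\operatorname{span}\{\phi_{l,i}\}$. Let $U_2^0$ be the orthogonal complement of $u_{1,0}$ in $V_0$, and fix $0<\gamma<1$. In variational form, the method of [1] reads as follows.

**Algorithm 1** (PJD method on level $L$).

*Step 1.* Given $u^0\in V_L$ with $\|u^0\|_0=1$, set $\lambda^0=\|u^0\|_A^2$ and $W^0=\operatorname{span}\{u^0\}$.

*Step 2.* Put $(\sigma,u)=(\lambda^j,u^j)$. Find $t_0\in U_2^0$ with
$$a_\sigma(u+t_0,v)=0\qquad\forall\,v\in U_2^0,\tag{1}$$
and set $y_0=u+t_0$. For $l=1,\dots,L$, define $t_{l,i}\in V_{l,i}$ and $y_l$ by
$$a_\sigma(t_{l,i},\phi_{l,i})=-\gamma\,a_\sigma(y_{l-1},\phi_{l,i}),\qquad t_l=\sum_it_{l,i},\qquad y_l=y_{l-1}+t_l.\tag{2}$$

*Step 3.* Let $(\lambda^{j+1},u^{j+1})$ be the first normalized Ritz pair in $W^{j+1}=W^j+\operatorname{span}\{y_L-u\}$.

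*Step 4.* Stop if $|\lambda^{j+1}-\lambda^j|<tol$. Otherwise return to Step 2.

The vector $y_L-u$ is the preconditioned residual $B_L^jr^j$ of [1]. Orthogonalizing it against $u^j$ does not change $W^{j+1}$. The sweep includes level $L$, as does the error operator analyzed in [1]. The algorithm is well defined if $\lambda^0\le\lambda_{1,0}$ and $\mu h_0^2$ is small.

To describe the outer loop, let $E$ be an interior edge of $\mathcal T_l$, and let $J_E$ be the jump of the normal component of $\rho\nabla u_{1,l}$ across $E$. Set
$$\eta_E^2=\sum_{T\supset E}\kappa_Th_T^2\|\lambda_{1,l}u_{1,l}\|_{0,T}^2+\kappa_Eh_E\|J_E\|_{0,E}^2,\qquad\eta_{\max}=\max_E\eta_E.$$
Here $h_T$ and $h_E$ are diameters, and the weights $\kappa_T,\kappa_E\in[\mu^{-1},\mu]$ are arbitrary. This covers the weights in [1, Section 6.3]. Fix $0<\vartheta\le1$.

**Algorithm 2** (AFEM with exact solves). Start from $\mathcal T_0=\mathcal T^H$. On each level, compute $(\lambda_{1,l},u_{1,l})$, bisect all edges with $\eta_E\ge\vartheta\eta_{\max}$, and restore conformity minimally.

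## 4 Preliminaries

The positive constants $c$ and $C$ may change from line to line. They depend at most on $\gamma$ and $\vartheta$.

### 4.1 Estimates for arbitrary coefficients

The first lemma collects standard multilevel estimates. For $v_{l,i}\in V_{l,i}$ we write $v_l=\sum_iv_{l,i}$.

**Lemma 1.** *Let $\rho\in\mathcal R(\mu,H)$. Every $v\in V_L$ has a decomposition $v=v_0+\sum_{l,i}v_{l,i}$ with $v_0\in V_0$ and*
$$\|v_0\|_A^2+\sum\|v_{l,i}\|_A^2\le C\mu\|v\|_A^2.\tag{3}$$
*For arbitrary $v_{l,i},w_{l,i}\in V_{l,i}$ and $0\le\sigma\le h_0^{-2}$,*
$$\Big\|\sum|v_{l,i}|\Big\|_0^2\le Ch_0^2\sum\|v_{l,i}\|_A^2,\tag{4}$$
$$\sum_{1\le l'<l\le L}|a_\sigma(v_{l'},w_l)|\le C\Big(\sum\|v_{l,i}\|_A^2\Big)^{1/2}\Big(\sum\|w_{l,i}\|_A^2\Big)^{1/2}.\tag{5}$$

*Proof.* Say that $\phi_{l,i}$ has scale $s$ if its support has diameter in $(2^{-s},2^{1-s}]$. No basis function occurs twice, and only boundedly many of scale $s$ meet a disc of radius $2^{-s}$. Friedrichs' inequality on the supports and summation over $s$ give (4).

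Let $\phi$ have level $l'$ and scale $s'$, and let an overlapping $\psi$ have level $l>l'$ and scale $s$. Then $s\ge s'-C$. Since $\rho|\nabla\phi|^2$ is constant on the triangles of $\mathcal T_{l'}$,
$$|a(\phi,\psi)|\le C2^{s'-s}\|\phi\|_A\|\psi\|_A.$$
The left side vanishes if $\psi$ is supported in one such triangle. For fixed scales, each $\phi$ therefore interacts with at most $C2^{s-s'}$ functions $\psi$, and each $\psi$ with at most $C$ functions $\phi$. The normalized interaction matrix has norm at most $C2^{-|s-s'|/2}$. This proves (5) for $\sigma=0$, and (4) controls the mass term.

For $\rho\equiv1$, (3) is the stable decomposition of [7, 8]; see also [9]. To see that its constant is independent of $h_0$, prepend the coarser uniform meshes to the hierarchy and sum their components using (5). The general case follows from $1\le\rho\le\mu$. ∎

**Lemma 2.** *Let $\rho\in\mathcal R(\mu,H)$ and $\beta=1/(2\sqrt\mu)$. Suppose that $u\in H_0^1(\Omega)$ satisfies $a(u,v)=b(f,v)$ for all $v\in H_0^1(\Omega)$. With $D^2u$ taken cell by cell,*
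$$\|D^2u\|_{L^1(\Omega)}\le\mu^CH^{-1}\|f\|_0,\qquad\|u-I_0u\|_A\le\mu^C(h_0/H)^\beta\|f\|_0.$$

*Proof.* Extend $u$ and $f$ oddly, and $\rho$ evenly, across the sides of $\Omega$. For a vertex $z$, put
$$\mathcal E(r)=\|u\|_{A,B_r(z)}^2,\qquad K_z^2=\mathcal E(2H)+H^2\|f\|_{0,B_{2H}(z)}^2.$$
Then $\sum_zK_z^2\le C\|f\|_0^2$.

We argue as in [13]. Let $\bar u$ be the mean of $u$ on $\partial B_r$. For almost every $r\le2H$, the Wirtinger and Poincaré inequalities give
$$\mathcal E(r)=\int_{\partial B_r}\rho(u-\bar u)\partial_ru+\int_{B_r}f(u-\bar u)\le\frac{\sqrt\mu}2r\mathcal E'(r)+\frac12\mathcal E(r)+Cr^2\|f\|_{0,B_{2H}}^2.$$
Integration yields $\mathcal E(r)\le C(r/H)^{2\beta}K_z^2$.

If $x$ has distance $d$ from the set of vertices, then $\rho$ depends on only one coordinate in $B_{d/2}(x)$. Difference quotients in the other coordinate, together with the equation in each cell, give
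$$\|D^2u\|_{0,B_{d/4}(x)}\le\mu^C\big(d^{-1}\|u\|_{A,B_{d/2}(x)}+\|f\|_{0,B_{d/2}(x)}\big).$$
For dyadic $d\le H$, let $G_{z,d}$ be the set of points $x$ whose nearest vertex is $z$ and for which $d/2<|x-z|\le d$. A covering by boundedly many discs shows that
$$\|D^2u\|_{L^1(G_{z,d})}+d\|D^2u\|_{0,G_{z,d}}\le\mu^C(d/H)^\beta K_z.\tag{6}$$
Summing over $d$ and $z$ proves the first claim.

On a triangle $T$, the space $W^{2,1}(T)$ embeds in $C(\bar T)\cap H^1(T)$. By scaling,
$$\|u-I_lu\|_{L^\infty(T)}+\|\nabla(u-I_lu)\|_{0,T}\le C\|D^2u\|_{L^1(T)}\qquad\forall\,T\in\mathcal T_l.\tag{7}$$
Square (7) and sum over $\mathcal T_0$. Use the $L^1$ bound in (6) for $d\le h_0$, and the Cauchy–Schwarz inequality with the $L^2$ bound for $d>h_0$. Both parts are at most $\mu^C(h_0/H)^{2\beta}\sum_zK_z^2$. ∎

We use the Harnack inequality of [12] in the following form. Let $\mathbf a$ be a symmetric measurable matrix field with $I\le\mathbf a\le\mu I$ in a ball $B_{4r}\subset\mathbb R^3$. Then every positive solution of $\nabla\cdot(\mathbf a\nabla U)=0$ satisfies $\sup_{B_r}U\le e^{C\sqrt\mu}\inf_{B_r}U$.

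**Lemma 3.** *There is $C_1>0$ such that $\lambda_2-\lambda_1\ge g:=\mu^{-C_1\sqrt\mu}$ for every measurable $1\le\rho\le\mu$. For $\rho\in\mathcal R(\mu,H)$, we also have*
$$\|u_{1,l}\|_{L^1(\Omega)}\ge c\mu^{-1/2},\qquad b(u_{1,l},u_1)\ge g.\tag{8}$$

*Proof.* Let $v\in H_0^1(\Omega)$ satisfy $\|v\|_0=1$ and $\|v\|_A^2\le C\mu$. Nash's inequality $\|v\|_0^2\le C\|v\|_{L^1}\|\nabla v\|_0$ gives $\|v\|_{L^1}\ge c\mu^{-1/2}$. For $\Omega'=(\delta,1-\delta)^2$, Friedrichs' inequality gives $\|v\|_{0,\Omega\setminus\Omega'}\le C\delta\sqrt\mu$. Choose $\delta$ to be a small multiple of $1/\mu$. Then $\Omega'$ carries at least half of both the $L^1$ norm and the $L^2$ norm of every such $v$.

The function $u_1(x)e^{\sqrt{\lambda_1}x_3}$ solves the equation with $\mathbf a=\operatorname{diag}(\rho,\rho,1)$. Any two points of $\Omega'$ are joined by a chain of at most $C\log\mu$ overlapping discs whose fourfold dilates lie in $\Omega$. Since $\sup_{\Omega'}u_1\ge1/2$ and $\inf_{\Omega'}u_1\le2$, we obtain
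$$m\le u_1\le m^{-1}\quad\text{in }\Omega',\qquad m=\mu^{-C\sqrt\mu}.$$
Together with $u_{1,l}>0$, this proves (8).

Choose the sign of $u_2$ so that $v=\max\{u_2,0\}$ vanishes on at least half of $\Omega'$. Then $v\ne0$ and $\|v\|_A^2=\lambda_2\|v\|_0^2$. For smooth compactly supported $w$, we have $a_{\lambda_1}(w,w)=\int\rho u_1^2|\nabla(w/u_1)|^2$. By density and Poincaré's inequality,
$$(\lambda_2-\lambda_1)\|v\|_0^2\ge m^2\|\nabla(v/u_1)\|_{0,\Omega'}^2\ge cm^4\|v\|_0^2.\qquad∎$$

### 4.2 A coefficient with two wells

In this subsection, $k$ is a sufficiently large integer and
$$\mu=2^{16k},\qquad n=\sqrt\mu,\qquad H=1/\mu.\tag{9}$$
Divide each of the $k$ intervals $[2^i,2^{i+1}]$, $-2k\le i<-k$, into $n$ equal parts. Call the division points $2^{-2k}=r_0<\dots<r_{kn}=2^{-k}$. They are multiples of $H$. We split $\Omega$ into a corner square, L-shaped layers and an outer region:
$$S_0=\{|x|_\infty<r_0\},\qquad S_i=\{r_{i-1}<|x|_\infty<r_i\},\qquad\Omega_+=\{|x|_\infty>r_{kn}\}.$$
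For $1\le\nu\le\mu$, define $\rho_\nu\in\mathcal R(\mu,H)$ by
$$\rho_\nu=\begin{cases}\nu&\text{in }S_0,\\ \mu&\text{in }S_1,S_3,\dots,\\ 1&\text{in }S_2,S_4,\dots,\\ \text{the checkerboard with cell values }1\text{ and }\mu&\text{in }\Omega_+.\end{cases}$$

Put $p=kn/4$. For $1\le j\le2p$, let $D_j=S_{2j-1}\cup S_{2j}$, and let $\ell_j\le\mu^{-9/16}$ be the common width of these two layers. Then
$$\|v\|_{0,D_j}\le C\ell_j\|v\|_{A,D_j}\qquad\forall\,v\in H_0^1(\Omega).\tag{10}$$
Indeed, the curves $|x|_\infty=r$ in $S_{2j-1}$ end on $\partial\Omega$ and have length at most $4n\ell_j$. Since $\rho_\nu=n^2$ there, Friedrichs' inequality along these curves gives the bound on $S_{2j-1}$. Integration along rays from the origin extends it to $S_{2j}$.

Let $V$ be $H_0^1(\Omega)$ or a finite element space. Let $V^-$ and $V^+$ be its subspaces of functions supported in $|x|_\infty\le r_{2p}$ and in $|x|_\infty\ge r_{2p}$, respectively. Denote the smallest Rayleigh quotient on $V^\pm$ by $\lambda^\pm(V)$. Then $\lambda^+(V)$ does not depend on $\nu$, while $\lambda^-(V)$ is continuous in $\nu$ and satisfies
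$$c\min\{\nu\mu^{1/4},\mu\}\le\lambda^-(V)\le C\nu\mu^{1/4}.\tag{11}$$
The lower bound follows from (10) and Friedrichs' inequality on $S_0$. For the upper bound, take the basis function of $\mathcal T^{r_0/2}$ at the center of $S_0$.

The next lemma shows that the two regions are almost decoupled on every mesh.

**Lemma 4** (Decoupling). *There is $c_*>0$ such that the following holds with $\tau=\mu^{-c_*n}$, for all $V$ and $\nu$. If $(\sigma,u)$ is the first normalized eigenpair in $V$, then there are $u^\pm\in V^\pm$ with $u^+=u$ for $|x|_\infty\ge r_{2p+2}$ and*
$$\|u-u^--u^+\|_0\le\tau,\qquad\Big(1-\frac\sigma{\lambda^\pm(V)}\Big)\|u^\pm\|_A^2\le\tau^2.\tag{12}$$
*Moreover,*
$$\min_\pm\lambda^\pm(V)-4\tau^2\le\sigma\le\min_\pm\lambda^\pm(V).\tag{13}$$

*Proof.* Let $\chi_j$ equal $1$ for $|x|_\infty\le r_{2j-1}$, vanish for $|x|_\infty\ge r_{2j}$, and be linear in $|x|_\infty$ in between. Let $X_ju$ be the nodal interpolant of $\chi_ju$, or $\chi_ju$ itself if $V=H_0^1(\Omega)$. Elementwise scaling gives
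$$\|\nabla X_ju\|_{0,S_{2j}}\le C\big(\|\nabla u\|_{0,S_{2j}}+\ell_j^{-1}\|u\|_{0,S_{2j}}\big).$$
Since $\rho_\nu=1$ on $S_{2j}$, (10) implies $\|X_ju\|_{A,D_j}\le C\|u\|_{A,D_j}$. Since $\sigma\le C\mu$, it also implies $\sigma\|v\|_{0,D_j}^2\le\frac12\|v\|_{A,D_j}^2$ for all $v\in H_0^1(\Omega)$.

For $0\le s<p$, let $\mathcal E_s$ be the squared energy norm of $u$ on $D_{p-s}\cup\dots\cup D_{p+1+s}$. The function $v=X_{p+1+s}u-X_{p-s}u$ vanishes outside this union. It equals $u$ on the union except in the first and last member. Hence, for $s\ge1$,
$$0=a_\sigma(u,v)\ge\tfrac12\mathcal E_{s-1}-C(\mathcal E_s-\mathcal E_{s-1}).$$
It follows that $\mathcal E_{s-1}\le(1-c)\mathcal E_s$, and so $\mathcal E_0\le C\mu e^{-cp}$. Recall that $p=n\log_2\mu/64$.

Set $u^-=X_pu$ and $u^+=u-X_{p+1}u$. The function $u-u^--u^+$ is supported in $D_p\cup D_{p+1}$, and so is the integrand of $a_\sigma(u^\pm-u,u^\pm)$. For a suitable $c_*$, we therefore have
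$$\|u-u^--u^+\|_0^2\le C\mathcal E_0\le\tau^2,\qquad a_\sigma(u^\pm,u^\pm)=a_\sigma(u^\pm-u,u^\pm)\le C\mathcal E_0\le\tau^2.$$
This proves (12), and also $(\lambda^\pm(V)-\sigma)\|u^\pm\|_0^2\le\tau^2$. One of the numbers $\|u^\pm\|_0^2$ is at least $1/4$, which gives (13). ∎

We turn to the checkerboard. Let $Z$ be the set of vertices whose four cells lie in $\Omega_+$, and put $R=H/2$. At $z\in Z$ we use polar coordinates, with $\theta=0$ bisecting a quadrant where $\rho_\nu=\mu$. Let
$$\alpha=\tfrac4\pi\arctan(1/n)\in[1/n,2/n].$$
Define $\omega$ by $\omega(\theta+\pi)=-\omega(\theta)$ and
$$\omega(\theta)=\begin{cases}\cos\alpha\theta,&|\theta|\le\pi/4,\\ \cot(\alpha\pi/4)\,\sin\big(\alpha(\pi/2-\theta)\big),&\pi/4\le\theta\le3\pi/4.\end{cases}$$
Both $\omega$ and $\rho_\nu\omega'$ are continuous, and
$$-(\rho_\nu\omega')'=\alpha^2\rho_\nu\omega,\qquad\int_0^{2\pi}\rho_\nu\omega\,d\theta=0,\qquad|\omega|+|\omega'|\le C.$$
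For $v\in H_0^1(\Omega)$, put
$$m_z(r)=\mu^{-1}\int_0^{2\pi}\rho_\nu\,v(r,\theta)\,\omega(\theta)\,d\theta,\qquad d(v)^2=\sum_{z\in Z}m_z(R)^2.$$

**Lemma 5** (The checkerboard well). *For all $v\in V^+$,*
$$\|v\|_0^2\le C\big(d(v)^2+\mu^{-1}\|v\|_A^2\big).\tag{14}$$
*Furthermore:*

*(a) $\lambda^+(V)\ge cn$ for every $V$.*

*(b) $\lambda^+(V)\ge c\mu$ if the mesh coincides with $\mathcal T^H$ in $\Omega_+$.*

*(c) $\lambda^+(V)\le Cn$ if $V=H_0^1(\Omega)$, or if the mesh refines $\mathcal T^{4^{-n}H}$ in $\Omega_+$.*

*Proof.* Call a cell of $\Omega_+$ high or low according to its coefficient, and let $v_Q$ be the mean of $v$ on $Q$. The integral of $\omega$ is zero over each low quadrant and equals $\pm\kappa$ over the high quadrants, where $1\le\kappa\le2$. Let $Q,Q'$ be the high cells at $z$, suitably ordered, and let $\Omega_z$ be the union of the four cells at $z$. The trace and Poincaré inequalities give
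$$|m_z(R)-\kappa(v_Q-v_{Q'})|\le C\mu^{-1/2}\|v\|_{A,\Omega_z}.\tag{15}$$

The high cells form disjoint diagonal chains in the direction $(1,1)$. Each chain has at most $1/H$ cells. Its last cell has a side on $\partial\Omega$, so $|v_Q|\le C\mu^{-1/2}\|v\|_{A,Q}$ there. Summing (15) along the chains bounds $\sum_{Q\text{ high}}H^2v_Q^2$ by the right side of (14). Every low cell shares a side with a high cell, and therefore
$$\|v\|_{0,\Omega_+}^2\le C\sum_{Q\text{ high}}H^2v_Q^2+CH^2\|v\|_A^2.$$
Adding (10) over the layers proves (14).

(a) By density we may assume that $v$ is Lipschitz, so that $m_z(0)=0$. We have $\alpha^2\mu m_z=\int\rho_\nu\,\partial_\theta v\,\omega'\,d\theta$ and $\int\rho_\nu\omega'^2\,d\theta\le C\alpha^2\mu$. The Cauchy–Schwarz inequality gives
$$m_z(R)^2\le\alpha^{-1}\int_0^R\big(m_z'^2+\alpha^2m_z^2/r^2\big)r\,dr\le C(\alpha\mu)^{-1}\|v\|_{A,B_R(z)}^2.$$
Now apply (14).

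(b) On $\mathcal T^H$, we have $|v_Q-v(z)|\le C\|\nabla v\|_{0,Q}$ at each corner $z$ of $Q$. Then (15) gives $d(v)^2\le C\mu^{-1}\|v\|_A^2$, and (14) applies.

(c) Fix a smooth $F\ne0$ with compact support in $(1/2,1)^2$, and let $r(x)$ be the distance from $x$ to the vertices. On each high cell, let $G$ be the value of $F$ at its center. On each low cell, let $G$ be the average of the four neighboring values, weighted by the inverse distances to the four sides. Away from a $CH$-neighborhood of $\operatorname{supp}F$, set $G=0$. Then $G$ is continuous except at vertices, $|G-F|\le CH$, and $|\nabla G|\le CH/r$.

Set $v=G$ outside the discs $B_R(z)$. Inside $B_R(z)$, set
$$v=(1-\zeta)G+\zeta F(z),\qquad\zeta=\min\{1,\,n^{-1}\log(R/r)\}.$$
This function is Lipschitz and satisfies
$$|v-F|\le CH,\qquad\sqrt{\rho_\nu}\,|\nabla v|\le\frac{CH}{\max\{r,Re^{-n}\}}.$$
The triangles in $\Omega_+$ have diameter at most $Re^{-n}$, so the nodal interpolant obeys the same bounds. Its squared energy norm is at most $CnH^2$ per cell, and its $L^2$ norm on $\Omega$ is at least $c$. ∎

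The last lemma shows that the checkerboard eigenvalue is still moving on extremely fine meshes.

**Lemma 6** (Slow convergence). *Let $\mathcal T_0=\mathcal T^{h_0}$ with $h_0\le H$. Obtain $\mathcal T_l$ from $\mathcal T_{l-1}$ by bisecting every triangle in $\Omega_+$ once and restoring conformity. Then there is $L>4n$ such that*
$$\lambda^+(V_{L-1})-\lambda^+(V_L)\ge\frac{c\,h_0^{4/n}}{n+|\log h_0|}.$$

*Proof.* In $\Omega_+$, the mesh $\mathcal T_{4n}$ is uniform with legs $2h:=4^{-n}h_0$. Let $v$ be a normalized minimizer for $\sigma=\lambda^+(V_{4n})$. Lemma 5(c) gives $\sigma\le Cn$, and then (14) gives $d(v)\ge c$. In $B_h(z)$, the function $v-v(z)$ is homogeneous of degree one. Hence $m_z(r)=m_z(h)r/h$ for $r\le h$.

On $[h,R]$, let $q(r)=\alpha^{-1}\sinh(\alpha\log(R/r))$, so that $(rq')'=\alpha^2q/r$. Extend $q$ continuously to $[0,h]$ by the quadratic polynomial with $q(0)=0$ whose mean $\bar q$ satisfies
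$$(1-\alpha^2)\bar q=q(h)+\cosh(\alpha\log(R/h)).$$
Let $\psi_z=q(r)\omega(\theta)$ in $B_R(z)$, and $\psi_z=0$ elsewhere. Integration by parts on the two intervals gives
$$\begin{aligned}\mu^{-1}a(v,\psi_z)&=\int_0^R\big(m_z'q'+\alpha^2m_zq/r^2\big)r\,dr\\&=-m_z(R)+m_z(h)\big[\cosh(\alpha\log(R/h))+q(h)-(1-\alpha^2)\bar q\big]=-m_z(R).\end{aligned}$$
We also have
$$|q(r)|\le C(1+\log(R/r))(R/r)^\alpha,\qquad\int_0^R(q'^2+\alpha^2q^2/r^2)r\,dr\le C\alpha^{-2}(R/h)^{2\alpha}.$$
The discs are disjoint, so $\Psi=d(v)^{-1}\sum_zm_z(R)\psi_z$ satisfies
$$a(v,\Psi)=-\mu d(v),\qquad\|\Psi\|_0\le CH,\qquad\|\Psi\|_A^2\le C\mu^2(R/h)^{2\alpha}.\tag{16}$$

Next we interpolate $\Psi$. It is Lipschitz, and $|\nabla\Psi|+r|D^2\Psi|\le h^{-2}$ off the grid lines and the circles $r=h$, $r=R$. Choose $l_1\le C(n+|\log h_0|)$ such that the triangles of $\mathcal T_{l_1}$ in $\Omega_+$ have diameter at most $h^5$. The triangles that meet one of these circles, or come within $h^{5/2}$ of $Z$, have total area at most $CH^{-2}h^5$. On the other triangles, the gradient of the interpolation error is at most $Ch^{1/2}$. Thus $\Psi'=I_{l_1}\Psi\in V_{l_1}^+$ satisfies
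$$\|\Psi-\Psi'\|_A^2\le C\mu H^{-2}h\le1.$$
By (16) and $\sigma\le Cn$, it follows that $a_\sigma(v,\Psi')\le-c\mu$.

Take $w=v+s\Psi'$, where $s$ is a small multiple of $\mu^{-1}(h/R)^{2\alpha}$. Then $\|w\|_0\le2$ and $a_\sigma(w,w)\le-c(h/R)^{2\alpha}$. Therefore
$$\lambda^+(V_{4n})-\lambda^+(V_{l_1})\ge c(h/R)^{2\alpha}\ge c\,h_0^{4/n}.$$
One of the intermediate steps contributes at least $1/l_1$ of this decrease. ∎

## 5 The main results

**Theorem 1.** *There are constants $C_0,c_0,c_1,c>0$, depending at most on $\gamma$, with the following properties.*

*(i) Let $\rho\in\mathcal R(\mu,H)$ and $h_0\le H\mu^{-C_0\mu}$. On every hierarchy, and for every input with $\lambda^0\le\lambda_{1,0}$, Algorithm 1 satisfies*
$$\lambda^{j+1}-\lambda_{1,L}\le(1-c/\mu)(\lambda^j-\lambda_{1,L}),\qquad j\ge0.$$

*(ii) Let $\mu=2^{16k}$ with $k$ sufficiently large, $H=1/\mu$ and $\varepsilon=\mu^{-c_1\sqrt\mu}$. For every dyadic $h_0\in[\mu^{-c_0\mu},H]$, there are $\rho\in\mathcal R(\mu,H)$ and a hierarchy such that Algorithm 1, started from $u^0=u_{1,L-1}$, satisfies $\lambda^0<\lambda_{1,0}$ and*
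$$\lambda^0-\lambda_{1,L}\ge\varepsilon,\qquad\lambda^0-\lambda^1\le\varepsilon^2,\qquad|b(u^1,u_{1,L})|\le\varepsilon.$$

**Remark 1.** In (ii), the convergence factor of the first step is at least $1-\varepsilon$. For $H=1/\mu$, any one-step estimate with a factor $1-\mu^{-O(1)}$ that holds for all coefficients and hierarchies therefore needs a coarse space of dimension at least $\mu^{c\mu}$. This includes the estimate of [1]. It does not contradict that estimate, since $h_0$ may depend on $\rho$ there. If $tol>\varepsilon^2$, the algorithm in (ii) stops after one step and returns a vector almost orthogonal to $u_{1,L}$. We make no claim about later steps when the stopping test is ignored.

**Theorem 2.** *Every measurable $1\le\rho\le\mu$ on $\Omega$ satisfies $\lambda_2-\lambda_1\ge\mu^{-C\sqrt\mu}$. For $\mu=2^{16k}$ with $k$ sufficiently large, some $\rho\in\mathcal R(\mu,1/\mu)$ satisfies $\lambda_2-\lambda_1\le\mu^{-c\sqrt\mu}$.*

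*Proof.* The first claim is part of Lemma 3. For the second, take $V=H_0^1(\Omega)$. Lemma 5 gives $cn\le\lambda^+(V)\le Cn$. By (11), we can choose $\nu$ with $\lambda^-(V)=\lambda^+(V)$. The two minimizers have disjoint supports, so $\lambda_2\le\lambda^+(V)$. Now (13) gives $\lambda_2-\lambda_1\le4\tau^2$. ∎

### 5.1 Proof of Theorem 1(i)

Let $\eta_0=\mu^C(h_0/H)^\beta$ be the approximation constant of Lemma 2, and let $g$ be as in Lemma 3. Since $\eta_0\le\mu^{C-C_0\sqrt\mu/2}$, a large $C_0$ makes $\mu^2\eta_0/g$ and $\mu h_0^2$ smaller than any prescribed constant.

Let $P_0$ be the $a$-orthogonal projection onto $V_0$. Duality gives $\|v-P_0v\|_0\le\eta_0\|v-P_0v\|_A$. Using $P_0u_1$ as a test function, we obtain
$$\delta_0:=\lambda_{1,0}-\lambda_1\le\frac{\|u_1-P_0u_1\|_A^2}{\|P_0u_1\|_0^2}\le C\mu^2\eta_0^2.$$
Thus $\mu\delta_0/g$ is also as small as we wish.

Write $(\sigma,u)=(\lambda^j,u^j)$, $\lambda=\lambda_{1,L}$ and $\delta=\sigma-\lambda\le\delta_0$. We may assume that $\delta>0$. The form $a_\lambda$ is positive semidefinite on $V_L$, and $a_\sigma\ge(g/2)b$ on $U_2^0$. We measure the corrections (1) and (2) by
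$$\Sigma=a_\sigma(t_0,t_0)+\sum_{l,i}\|t_{l,i}\|_A^2.$$

*Step 1: $\Sigma\ge c\delta/\mu$.* Let $e$ be the component of $u$ orthogonal to $u_{1,L}$. Then
$$a_\lambda(e,e)=\delta,\qquad\|e\|_0^2\le2\delta/g\le\tfrac12,\qquad a_\sigma(u,e)=\delta(1-\|e\|_0^2)\ge\delta/2.$$
For $e'=e-P_0e$, we have
$$\|e'\|_A^2=a_\lambda(e,e')+\lambda b(e,e')\le\big(\sqrt\delta+\lambda\eta_0\|e\|_0\big)\|e'\|_A,$$
so $\|e'\|_A\le2\sqrt\delta$. Applying (3) to $e'$ gives $e=e_0+\sum w_{l,i}$ with
$$e_0\in V_0,\qquad\sum\|w_{l,i}\|_A^2\le C\mu\delta,\qquad\|e_0\|_0^2\le C\mu\delta/g.$$
By (1) and (2),
$$a_\sigma(u,e)=b(e_0,u_{1,0})\,a_\sigma(u,u_{1,0})-a_\sigma(t_0,e)-\frac1\gamma\sum_{l,i}a_\sigma(t_{l,i},w_{l,i})-\sum_{1\le l'<l}a_\sigma(t_{l'},w_l).$$

The Cauchy–Schwarz inequality for $a_\lambda$ gives $|a_\sigma(u,u_{1,0})|\le2\sqrt{\delta\delta_0}$. The first term is therefore at most $C\delta\sqrt{\mu\delta_0/g}\le\delta/4$. Since $\delta\|t_0\|_0^2\le\Sigma$, we have $a_\lambda(t_0,t_0)\le2\Sigma$, and the second term is at most $3\sqrt{\delta\Sigma}$. By the Cauchy–Schwarz inequality and (5), the two sums are at most $C\sqrt{\mu\delta\Sigma}$. Hence $\delta/4\le C\sqrt{\mu\delta\Sigma}$, as claimed.

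*Step 2: decrease of the Rayleigh quotient.* From (1) and $a_\sigma(u,u)=0$, we get $a_\sigma(y_0,y_0)=-a_\sigma(t_0,t_0)$. Diagonal dominance gives $\|t_l\|_A^2\le2\sum_i\|t_{l,i}\|_A^2$. By (2),
$$a_\sigma(y_l,y_l)-a_\sigma(y_{l-1},y_{l-1})\le-\Big(\frac2\gamma(1-C\mu h_0^2)-2\Big)\sum_i\|t_{l,i}\|_A^2.$$
Since $\gamma<1$, summation yields $a_\sigma(y_L,y_L)\le-c\Sigma$. By (4), $\|y_L\|_0^2\le C(1+\Sigma/g)$. As $y_L\in W^{j+1}$ and $\delta\le g$, we conclude that
$$\lambda^j-\lambda^{j+1}\ge\frac{c\Sigma}{1+\Sigma/g}\ge c\min\{\Sigma,g\}\ge c\delta/\mu.\qquad∎$$

### 5.2 Proof of Theorem 1(ii)

Take $c_0=c_*/32$ and $\varepsilon=\tau^{1/2}$. We use the hierarchy and the level $L$ of Lemma 6.

*Step 1: the choice of $\nu$.* Put $2\Delta=\lambda^+(V_{L-1})-\lambda^+(V_L)$. The assumption on $h_0$ gives $h_0^{4/n}\ge\tau^{1/8}$ and $|\log h_0|\le C\mu\log\mu$. Hence $\Delta\ge\tau^{1/4}$ for large $k$.

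By (B1), all altered triangles and all supports of the $\phi_{l,i}$ lie within distance $CH$ of $\Omega_+$. In particular, they lie in $|x|_\infty>r_{2p+2}$, and $\lambda^-:=\lambda^-(V_l)$ does not depend on $l$. By Lemma 5, both $\lambda^+(V_{L-1})$ and $\lambda^+(V_L)$ lie in $[cn,Cn]$. By (11), we can choose $\nu$ such that
$$\lambda^+(V_L)+\Delta=\lambda^-=\lambda^+(V_{L-1})-\Delta.$$

Let $(\sigma,u)=(\lambda_{1,L-1},u_{1,L-1})$ and $\hat u=u_{1,L}$. By (13),
$$\lambda^0-\lambda_{1,L}\ge\Delta-4\tau^2\ge\varepsilon.$$
Applying (12) on both levels gives
$$\|u^+\|_A^2+\|\hat u^-\|_A^2\le Cn\tau^2/\Delta\le\tau^{3/2}.\tag{17}$$
Thus $u$ and $\hat u$ are within $2\tau^{3/4}$, in $L^2$, of the disjointly supported functions $u^-$ and $\hat u^+$. Therefore
$$|b(u,\hat u)|\le C\tau^{3/4}.\tag{18}$$

The space $V_{L-1}$ contains a basis function $\phi$ supported in a single triangle of $\mathcal T_0$. For this function, $a(u_{1,0},\phi)=0<b(u_{1,0},\phi)$. So $u_{1,0}$ is not an eigenfunction in $V_{L-1}$, and $\lambda^0<\lambda_{1,0}$.

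*Step 2: the correction has a large Rayleigh quotient.* The functional $a_\sigma(u,\cdot)$ vanishes on $V_{L-1}$. Hence $t_l=0$ for $l<L$, and $W^1=\operatorname{span}\{u,t\}$ with $t=t_L$.

Write $t-I_{L-1}t=\sum_is_i$ with $s_i\in V_{L,i}$, where only new nodes contribute. Each triangle of $\mathcal T_{L-1}$ has a constant coefficient and is split into at most four triangles. Norm equivalence on each of them gives $\sum\|s_i\|_A^2\le C\|t\|_A^2$. By (2),
$$\tfrac12\sum_i\|t_{L,i}\|_A^2\le-\gamma a_\sigma(u,t)=-\gamma a_\sigma(u,t-I_{L-1}t)=\sum_ia_\sigma(t_{L,i},s_i).$$
It follows that $\sum_i\|t_{L,i}\|_A^2\le C\|t\|_A^2$, and (4) gives $\|t\|_0\le Ch_0\|t\|_A$. We have $\sigma h_0\le1$, and $u=u^+$ on the support of $t$. With (17), this yields
$$a_\sigma(t,t)\ge\tfrac12\|t\|_A^2,\qquad|a_\sigma(u,t)|\le C\tau^{3/4}\|t\|_A.\tag{19}$$

*Step 3: the Ritz step.* Write $u^1=\xi u+t'$ with $t'\in\operatorname{span}\{t\}$. On the set $|x|_\infty<r_{2p}$, the function $t'$ vanishes and $u$ has $L^2$ norm at least $1/2$. Hence $|\xi|\le2$. By (19),
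$$0\ge\lambda^1-\lambda^0=a_\sigma(u^1,u^1)\ge\tfrac12\|t'\|_A^2-C\tau^{3/4}\|t'\|_A.$$
This gives $\|t'\|_A\le C\tau^{3/4}$ and $\lambda^0-\lambda^1\le C\tau^{3/2}\le\varepsilon^2$. Finally, (18) gives $|b(u^1,\hat u)|\le C\tau^{3/4}\le\varepsilon$. ∎

## 6 The adaptive loop

The hierarchy in Theorem 1(ii) is prescribed. We now let the estimator choose the meshes and solve every discrete problem exactly. The same family of coefficients still causes a superpolynomial loss.

**Theorem 3.** *Algorithm 2 has the following properties.*

*(i) For every $\rho\in\mathcal R(\mu,H)$ and $0<\varepsilon<1$, it reaches a level $l$ with*
$$\lambda_{1,l}-\lambda_1\le\varepsilon,\qquad\#\mathcal T_l\le\mu^{C\sqrt\mu}(H\varepsilon)^{-2}.$$

*(ii) Let $\mu=2^{16k}$ with $k$ sufficiently large, and let $H=1/\mu$. There is $\rho\in\mathcal R(\mu,H)$ such that*
$$\lambda_{1,l}\ge c\sqrt\mu\,\lambda_1\qquad\text{whenever}\quad\#\mathcal T_l\le\mu^{c\sqrt\mu}.$$
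*For the same $\rho$, a uniform mesh with at most $e^{C\sqrt\mu}$ triangles has first eigenvalue at most $C\lambda_1$.*

*Proof.* Write $(\sigma,u)=(\lambda_{1,l},u_{1,l})$. By the definition of the indicators, all triangles and interior edges satisfy
$$\|\sigma u\|_{L^1(T)}+\|J_E\|_{L^1(E)}\le C\sqrt\mu\,\eta_{\max}.\tag{20}$$

(i) We have $(\sigma-\lambda_1)b(u,u_1)=-a_\sigma(u,u_1-I_lu_1)$. Integrate by parts on each triangle, and use (7), (8), (20) and Lemma 2. This gives
$$\sigma-\lambda_1\le\mu^Cg^{-1}H^{-1}\eta_{\max}.$$
As long as the error exceeds $\varepsilon$, every marked edge therefore satisfies $\eta_E\ge s:=\mu^{-C\sqrt\mu}H\varepsilon$. We count these edges.

Call an edge short if $h_E\le c's\mu^{-3/2}$, where $c'$ is a small constant. All meshes together contain at most $C\mu^3s^{-2}$ distinct edges that are not short, and each is marked at most once.

On a short marked edge, the volume part of $\eta_E$ is at most $s/2$. Hence $h_E|J_E|\ge s/(2\sqrt\mu)$. The basis function $\phi_E\in V_{l+1}$ at its midpoint satisfies
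$$|a_\sigma(u,\phi_E)|\ge\tfrac12h_E|J_E|-C\mu h_E\ge cs/\sqrt\mu.$$
Suppose that $M_l$ short edges are marked on level $l$. With suitable signs, $w=\sum\pm\phi_E$ satisfies $a_\sigma(u,w)\ge cM_ls/\sqrt\mu$ and $\|w\|_A^2\le C\mu M_l$. Put $\delta_l=\lambda_{1,l}-\lambda_{1,l+1}$. The Cauchy–Schwarz inequality for $a_{\lambda_{1,l+1}}$ on $V_{l+1}$ gives
$$a_\sigma(u,w)\le\sqrt{\delta_l}\,\|w\|_A+\delta_l\|w\|_0\le C\sqrt{\mu\delta_l}\,\|w\|_A.$$
Thus $M_l\le C\mu^3s^{-2}\delta_l$. Since $\sum_l\delta_l\le C\mu$, at most $C\mu^4s^{-2}$ edges are marked while the error exceeds $\varepsilon$. Every step marks at least one edge, so the tolerance is reached, and (B2) gives the stated bound.

(ii) Take $\rho_\nu$ with $\nu=c'\mu^{3/4}$. By (11) and Lemma 5(b), we can fix $c'$ such that
$$c\mu\le\lambda^-(V_l)\le\tfrac12\lambda^+(V_l)$$
whenever $\mathcal T_l$ coincides with $\mathcal T^H$ in $\Omega_+$. On such a level, Lemma 4 gives $\sigma\ge c\mu$ and $\|u^+\|_A^2\le2\tau^2$. Near $\Omega_+$ we have $u=u^+$. So every edge within distance $CH$ of $\Omega_+$ satisfies $\eta_E\le\mu^C\tau$.

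On the other hand, summing (20) over the triangles and using (8) gives
$$\eta_{\max}\ge\frac c{\mu\,\#\mathcal T_l}.$$
If $\#\mathcal T_l\le\tau^{-1/2}$, no edge near $\Omega_+$ is marked. By (B1), $\mathcal T_{l+1}$ is again unrefined in $\Omega_+$. Induction shows that $\lambda_{1,l}\ge c\mu$ for all $l$ with $\#\mathcal T_l\le\tau^{-1/2}$.

Finally, (11), (13) and Lemma 5 give $cn\le\lambda_1\le Cn$. By Lemma 5(c), the uniform mesh $\mathcal T^{4^{-n}H}$ has first eigenvalue at most $Cn$. It has $2\cdot16^n\mu^2$ triangles. ∎

## 7 Conclusion

For coefficients of contrast $\mu$ on a grid of width $1/\mu$ in the unit square, the one-step convergence estimate for the local multilevel PJD method requires a coarse mesh size $\mu^{-\Theta(\mu)}$ in the worst case, and such a size suffices. Exact solves do not make the adaptive method robust: with maximum marking, its worst-case preasymptotic phase lasts for $\mu^{\Theta(\sqrt\mu)}$ elements. The number of subdomains in our examples grows polynomially with $\mu$. The sharp thresholds for a fixed partition, such as the four quadrants tested in [1], are not determined here.
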